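# Finite-Data Error Bounds for the Koopman Operator beyond the Monte Carlo Rate: Invariant Measures, Analytic Dynamics and Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extended Dynamic Mode Decomposition (EDMD) estimates a Galerkin matrix of the Koopman operator from $n$ snapshot pairs. For independent pairs and fixed dictionaries, its error is of order $n^{-1/2}$. We show that the same data allow faster convergence for every deterministic system sampled from an ergodic invariant measure, although neither the map nor the measure is known. With no regularity at all, a reweighting of EDMD has error $o(n^{-1/2})$. For analytic maps in dimension $d$, we obtain the rate $n^{-1/2-1/(2d)}$ whenever correlations are summable and the measure is not concentrated on a pluripolar set. Neither hyperbolicity nor a density is required. We prove that this rate is minimax optimal, and that the optimal rate under finite smoothness is $(n\log n)^{-1/2}$. From a single trajectory, no method improves on $n^{-1/2}$ over the same analytic class.

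## 1 Introduction

A nonlinear system acts linearly on observables through its *Koopman operator* $\mathcal K\varphi(x)=\mathbb E[\varphi(y)\mid x]$, where $y$ is the state a fixed time after $x$. EDMD [19] fits this action by least squares on finite dictionaries. As the number $n$ of observed pairs $(x,y)$ grows, the fitted matrix tends to a Galerkin matrix $K_m$, which depends on the system and on the sampling measure $\rho$ [9].

For independent pairs, error bounds of order $n^{-1/2}$ appear in [13, 15, 21] and in Theorem 1 of Fassler, Morris, Bramburger and Brugiapaglia [5], which is our starting point. Their super-polynomial bound [5, Theorem 2] concerns a different problem, with a growing expansion dictionary and a prescribed measure. The faster rates for $K_m$ in the EDMD literature rely on spectral conditions typical of quasi-periodic motion [4, 15] or on prescribed nodes [1]. Section 5 of [5] asks which systems and sampling methods allow faster convergence.

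**Main Contributions:** We improve the rate in [5, Theorem 1], keeping its data and its target $K_m$. Theorem 1 gives a reweighted EDMD for deterministic and stochastic systems. Its leading constant is never larger than that of EDMD, and it vanishes for every ergodic deterministic system. Theorem 2 quantifies the gain. For analytic maps it shows that $n$ independent pairs can do the work of $n$ independent trajectories of length about $n^{1/d}$. Theorem 3 gives matching lower bounds for all estimators and separates independent sampling from trajectory sampling.

The weights in Theorem 1 are regression control variates. Portier and Segers [16] showed that these beat the Monte Carlo rate for a known measure, and Peng and Schick [14] used them for pairs with equal but unknown marginals. Theorem 1 combines their constructions with the mean ergodic theorem. The correction in Theorem 2 is related to Poisson-equation control variates for known Markov chains [7], and iterating an interpolated map is part of the bootstrap of [6]. To our knowledge, the rates in Theorems 2 and 3 are new.

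## 2 Convergence rates for reweighted EDMD

In this section, the system may be deterministic or stochastic, and no regularity is assumed. Let $\mathbb X\subseteq\mathbb R^d$, and let $(x^{(i)},y^{(i)})$, $i\le n$, be independent copies of $(x,y)$ with $x\sim\rho$. The expansion dictionary $\psi:\mathbb X\to\mathbb C^m$ is bounded and linearly independent in $L^2_\rho$. The feature dictionary $\phi:\mathbb X\to\mathbb C^l$ satisfies $\mathbb E|\phi(y)|^2<\infty$. Put
$$G=\mathbb E\,\psi(x)\psi(x)^*,\qquad B=\mathbb E\,\phi(y)\psi(x)^*,\qquad K_m=BG^{-1},$$
$$g(x,y)=\big(\phi(y)-K_m\psi(x)\big)\psi(x)^*G^{-1},\qquad V=\mathbb E\|g\|_F^2 .$$
Then $\mathbb Eg=0$. The letters $c,C$ denote positive constants independent of $n$.

As in [5], we truncate using a known bound $L\ge\|K_m\|_F$. Given estimates $\hat B,\hat G$, let $\hat K$ be the projection of $\hat B\hat G^{-1}$ onto the Frobenius ball of radius $L$, with $\hat K=0$ if $\hat G$ is singular. We have $\hat B\hat G^{-1}-K_m=(\hat B-K_m\hat G)G^{-1}(\hat GG^{-1})^{-1}$. Hence, if $\|\hat GG^{-1}-I\|\le\delta<1$ on an event $\mathcal A$,
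$$\mathbb E\|\hat K-K_m\|_F^2\le\frac{\mathbb E\big[\|(\hat B-K_m\hat G)G^{-1}\|_F^2\,\mathbf 1_{\mathcal A}\big]}{(1-\delta)^2}+4L^2\,\mathbb P(\mathcal A^c).\tag{1}$$

Ordinary EDMD uses sample means for $\hat B$ and $\hat G$. By the central limit theorem, $\sqrt n(\hat B\hat G^{-1}-K_m)$ then has a Gaussian limit with second moment $V$. When $V>0$, a faster rate therefore requires a change of estimator.

Let $h_1,h_2,\dots$ enumerate the indicators of boxes with rational corners. Their span is dense in $L^2_\rho$ for every $\rho$. We consider two situations.

- If $\rho$ is known, put $\xi_j(x,y)=h_j(x)-\int h_j\,d\rho$.
- If $\rho$ is unknown but *invariant*, meaning that $y\sim\rho$, put $\xi_j(x,y)=h_j(y)-h_j(x)$.

Let $q=\lceil\log n\rceil$ and $\xi=(\xi_1,\dots,\xi_q)^\top$, and denote sample means by a bar. Define
$$w_i=\frac1n\Big(1-\xi(x^{(i)},y^{(i)})^\top\big(\overline{\xi\xi^\top}+q^{-1}I\big)^{-1}\bar\xi\Big),$$
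and let $\hat B,\hat G$ be the sums of $\phi(y^{(i)})\psi(x^{(i)})^*$ and $\psi(x^{(i)})\psi(x^{(i)})^*$ with these weights. The weights do not depend on the dictionaries.

**Theorem 1 (Reweighting beats the Monte Carlo rate).** *In either situation, for $n\ge2$,*
$$\mathbb E\|\hat K-K_m\|_F^2\le\frac{V_q}{n}+Cn^{-5/4},$$
*where*
$$V_q=\min_{\beta_j\in\mathbb C^{l\times m}}\Big\{\mathbb E\Big\|g-\sum_{j\le q}\beta_j\xi_j\Big\|_F^2+\frac1q\sum_{j\le q}\|\beta_j\|_F^2\Big\}\le V.$$
*Suppose that $y=Tx$ for a measurable map $T$, and that $\rho$ is either known, or invariant and ergodic. Then $\mathbb E\|\hat K-K_m\|_F^2=o(1/n)$.*

*Proof.* We may assume that $n$ is large.

**Step 1: Control the Gram matrix.** Let $\mathcal A$ be the event that $|\bar\xi|$ and $\|\overline{\psi\psi^*}-G\|$ are both at most $n^{-1/3}$. Since $\mathbb E\xi=0$ and $|\xi_j|\le1$, Hoeffding's inequality gives $\mathbb P(\mathcal A^c)\le Cq\exp(-cn^{1/3}/q)$. On $\mathcal A$ we have $|nw_i-1|\le q^{3/2}n^{-1/3}$. Thus (1) applies with $\delta=Cn^{-1/4}$.

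**Step 2: Control the weighted residual.** The matrix in the numerator of (1) is $\sum_iw_ig(x^{(i)},y^{(i)})$. Fix an entry, still denoted by $g$. The corresponding minimizer in $V_q$ and its empirical version are
$$\beta=(\mathbb E\xi\xi^\top+q^{-1}I)^{-1}\mathbb E\xi g,\qquad\hat\beta=(\overline{\xi\xi^\top}+q^{-1}I)^{-1}\overline{\xi g}.$$
The weighted sum equals $\overline{g-\beta^\top\xi}-(\hat\beta-\beta)^\top\bar\xi$. The first term averages independent centered variables, so its second moments, summed over the entries, are at most $V_q/n$.

For the second term, $|\beta|^2\le qV$ and
$$\hat\beta-\beta=(\overline{\xi\xi^\top}+q^{-1}I)^{-1}\Big[(\overline{\xi g}-\mathbb E\xi g)-(\overline{\xi\xi^\top}-\mathbb E\xi\xi^\top)\beta\Big].$$
Hence $\mathbb E|\hat\beta-\beta|^2\le Cq^5/n$. Restricted to $\mathcal A$, the second term has $L^2$ norm at most $Cq^{5/2}n^{-5/6}\le Cn^{-3/4}$. The triangle inequality and (1) give the bound.

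**Step 3: Identify the limit.** The numbers $V_q$ decrease to the squared entrywise distance from $g$ to the closed span of the $\xi_j$. If $y=Tx$, then $g$ is a centered function of $x$. For known $\rho$, the closed span contains every such function. For invariant $\rho$, it is the closure of $\{u\circ T-u:u\in L^2_\rho\}$. By the mean ergodic theorem, this contains every centered function when $\rho$ is ergodic. ∎

For a deterministic system and orthonormal $\psi$, Cauchy–Schwarz gives
$$V\le\big\||\psi|^2\big\|_{L^2_\rho}\sum_{j\le l}\big\||\mathcal K\phi_j-(K_m\psi)_j|^2\big\|_{L^2_\rho}.$$
Apart from the factor $(1-\delta)^{-2}$, the right side is the coefficient of $1/n$ in [5, Theorem 1]. Theorem 1 replaces it by a quantity that tends to zero. For stochastic systems, $V$ also includes the fluctuation of $\phi(y)$ given $x$, and the limit of $V_q$ can be positive.

## 3 Speeding up convergence by extending the snapshots

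In this section, we obtain explicit rates for an unknown invariant measure. Let $\mathbb X=[-1,1]^d$, let the dictionaries be Lipschitz, and let $y=Tx$, where $T:\mathbb X\to\mathbb R^d$ preserves $\rho$. Define
$$v_k=\int\Big\|\frac1k\sum_{j<k}g(T^jx,T^{j+1}x)\Big\|_F^2\,d\rho(x).$$
Always $v_k\le V$. Ergodicity gives $v_k\to0$, and summable autocorrelations of $g$ give $v_k=O(1/k)$.

Fix an open Bernstein polyellipse $\Omega\subset\mathbb C^d$, that is, a product of open ellipses with foci $\pm1$. For $0<\gamma<1$, call $\rho$ *$\gamma$-thick* if, for every holomorphic $F$ on $\Omega$ with $|F|\le1$ and every $0<\eta<1$,
$$\rho\{|F|>\eta\}\le\gamma\quad\Longrightarrow\quad\max_{\mathbb X}|F|\le\eta^\gamma .$$
A subset of $\Omega$ is *pluripolar* if some plurisubharmonic (psh) function $\chi\not\equiv-\infty$ on $\Omega$ equals $-\infty$ on it. The compactness theorem for subharmonic functions [8, Theorem 4.1.9] gives, for compact $Q\subset\Omega$,
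$$\int_Q|\chi|\le C_Q\big|\max_{\mathbb X}\chi\big|\qquad\text{for all psh }\chi\le0\text{ on }\Omega.\tag{2}$$

**Lemma 1.** *If $\rho$ is not concentrated on a pluripolar set, then it is $\gamma$-thick for some $\gamma>0$. This applies whenever every Borel set of full measure has Hausdorff dimension greater than $d-1$.*

*Proof.* Suppose that $F_j,\eta_j$ violate the definition with $\gamma=2^{-j}$, for every $j\ge1$. Then $\chi_j=\log|F_j|/|\log\eta_j|\le0$ satisfies $\max_{\mathbb X}\chi_j>-2^{-j}$ and $\rho\{\chi_j>-1\}\le2^{-j}$. By (2), $\sum_j\chi_j$ is psh and locally integrable. By Borel–Cantelli, it equals $-\infty$ $\rho$-almost everywhere. This proves the first claim.

Now let a psh function $\chi$ equal $-\infty$ on a Borel set $E\subset\mathbb X$ of dimension greater than $d-1$. Polar sets in $\mathbb C$ have dimension zero, so $\chi\equiv-\infty$ if $d=1$. For $d\ge2$, the slicing theorem [12, Chapter 10] gives a family of parallel lines, of positive $(d-1)$-dimensional measure, each meeting $E$ in positive dimension. Since $\Omega$ is convex, $\chi=-\infty$ on the intersection of $\Omega$ with each complexified line. Thus $\chi=-\infty$ on a subset of $\mathbb R^d$ of positive Lebesgue measure. Fubini's theorem and the one-variable fact, applied in each coordinate, give $\chi\equiv-\infty$. ∎

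We now define the estimator, discarding one pair if $n$ is odd. We assume that $T$ is either $R$-Lipschitz, or holomorphic and bounded by $R$ on $\Omega$. Choose measurably a map $S_0:\mathbb X\to\mathbb R^d$ with the same property that interpolates the last $n/2$ pairs. Such maps exist because $T$ is one. After enlarging $R$ and shrinking $\Omega$, one may use the coordinatewise McShane extension or the Bergman kernel interpolant.

Let $S$ be $S_0$ followed by the nearest-point projection onto $\mathbb X$. For an integer $k\ge1$ and a matrix-valued function $f(x,y)$, put
$$u_f^S(x)=\sum_{j<k}\Big(1-\frac{j+1}{k}\Big)f(S^jx,S^{j+1}x),$$
$$\hat I(f)=\frac2n\sum_{i\le n/2}\Big[f(x^{(i)},y^{(i)})+u_f^S(y^{(i)})-u_f^S(x^{(i)})\Big].$$
Form $\hat K$ from $\hat B=\hat I(\phi(y)\psi(x)^*)$ and $\hat G=\hat I(\psi(x)\psi(x)^*)$. No further evaluations of $T$ are used.

**Theorem 2 (Rates for an unknown invariant measure).** *Define $k_n$ as follows.*

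*(a) If $T$ is $R$-Lipschitz, let $k_n=\lceil c\log n\rceil$.*

*(b) If $T$ is holomorphic and bounded by $R$ on $\Omega$, let $k_n=\lceil(n/\log n)^{1/(d+4)}\rceil$.*

*(c) If, in addition to (b), $\rho$ is $\gamma$-thick, let $k_n=\lceil cn^{1/d}\rceil$.*

*In each case, for even $n\ge2$ and $1\le k\le k_n$,*
$$\mathbb E\|\hat K-K_m\|_F^2\le\frac1n\Big(16v_k+\frac Ck\Big).$$
*The constants depend only on $d,R,\Omega,L$, the dictionaries, a bound on $\|G^{-1}\|$ and, in (c), on $\gamma$. In particular, if $v_k=O(1/k)$, the root mean square error in (c) with $k=k_n$ is $O(n^{-1/2-1/(2d)})$.*

*Proof.* Again we may take $n$ large. The map $S$ is $\Lambda$-Lipschitz for a constant $\Lambda\ge2$, by Cauchy's estimates in the holomorphic case. Also $|S-T|\le|S_0-T|$ $\rho$-almost everywhere. Put
$$e_k=\mathbb E\int\min\{1,\Lambda^{2k}|S-T|^2\}\,d\rho .$$

**Step 1: Compare with true trajectories.** Let $f$ be Lipschitz. Telescoping gives
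$$f(x,Tx)+u_f^T(Tx)-u_f^T(x)=\frac1k\sum_{j<k}f(T^jx,T^{j+1}x).$$
Thus $\hat I(f)=I_1(f)+I_2(f)$, where $I_1(f)$ is the mean of $n/2$ independent time averages of length $k$. The term $I_2(f)$ is the sample mean of $\Delta(y)-\Delta(x)$, with $\Delta=u_f^S-u_f^T$.

Set $\varepsilon_j=|S-T|(T^jx)$. The recursion
$$|S^{j+1}x-T^{j+1}x|\le\Lambda|S^jx-T^jx|+\varepsilon_j$$
gives $|S^jx-T^jx|\le\Lambda^k\max_{i<k}\varepsilon_i$ for $j\le k$. Hence
$$\|\Delta(x)\|_F^2\le Ck^2\sum_{j<k}\min\{1,\Lambda^{2k}\varepsilon_j^2\}.$$
Given $S$, the summands of $I_2(f)$ are independent, and they are centered because $\rho$ is invariant. Using invariance once more, we get $\mathbb E\|I_2(f)\|_F^2\le Ck^3e_k/n$.

**Step 2: Pass to the matrix.** Apply Hoeffding's inequality to $I_1(\psi\psi^*)$ and Chebyshev's inequality to $I_2(\psi\psi^*)$. This gives
$$\mathbb P\big(\|\hat GG^{-1}-I\|>\tfrac12\big)\le Ce^{-cn}+Ck^3e_k/n .$$
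By linearity, $(\hat B-K_m\hat G)G^{-1}=\hat I(g)$. Moreover, $\mathbb E\|I_1(g)\|_F^2=2v_k/n$. So (1) yields
$$\mathbb E\|\hat K-K_m\|_F^2\le\frac{16v_k+Ck^3e_k}{n}+Ce^{-cn}.$$
It remains to show that $k^4e_k\le C$. By monotonicity, it suffices to consider $k=k_n$.

**Step 3: Lipschitz maps.** Divide $\mathbb X$ into at most $\sqrt n$ cubes of diameter $O(n^{-1/(2d)})$. Since $p(1-p)^{n/2}\le2/n$ for $0\le p\le1$, the cubes containing no interpolation point have expected total mass at most $2/\sqrt n$. On the other cubes, $|S_0-T|\le Cn^{-1/(2d)}$. Thus $e_k\le C\Lambda^{2k}n^{-1/d}+2n^{-1/2}$, which proves (a) for small $c$.

**Step 4: Holomorphic maps.** Let $F$ be a coordinate of $(S_0-T)/(2R)$. Truncating its Chebyshev series gives a real polynomial $P$ of degree at most $D$ in each variable with
$$\max_{\mathbb X}|F-P|\le\eta_D:=C\vartheta^D,$$
where $\vartheta<1$ depends only on $\Omega$. The sets $\{P>\eta_D\}$ and $\{-P>\eta_D\}$ contain no interpolation point.

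Positivity sets of such polynomials have VC dimension at most $N=(D+1)^d$. By the $\varepsilon$-net theorem [3], if $n/2\ge\max\{N,8/p\}$, then the probability that some such set of measure greater than $p$ misses all $n/2$ points is at most $2(en/N)^N2^{-pn/4}$. Outside this event, every coordinate $F$ satisfies
$$\rho\{|F|>2\eta_D\}\le2p.\tag{3}$$

For (b), choose $D=O(k)$ with $\Lambda^k\vartheta^D\le2^{-k}$. Take $p=CN\log n/n$, with $C$ so large that the exceptional probability is at most $1/n$. Then $e_k\le C4^{-k}+Ck^d\log n/n$, so $k^4e_k\le C$.

For (c), take $p=\gamma/2$ and $D=\lfloor c_1n^{1/d}\rfloor$, with $c_1$ so small that the exceptional probability is at most $Ce^{-c_2n}$. Thickness and (3) give $\max_{\mathbb X}|S_0-T|\le C\vartheta^{\gamma D}$. Thus $e_k\le C\Lambda^{2k}\vartheta^{2\gamma D}+Ce^{-c_2n}$. This is exponentially small in $n^{1/d}$ if the constant in $k_n$ is small enough. ∎

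Part (b) gives a polynomial gain for every invariant measure with summable correlations. In part (c), any choice $k=o(n^{1/d})$ is eventually admissible, so ignorance of $\gamma$ costs an arbitrarily slowly growing factor.

For the logistic map $x\mapsto2x^2-1$ with Chebyshev samples, an example in [5], part (c) gives the rate $n^{-1}$ without knowledge of the measure. The SRB measure of a Benedicks–Carleson Hénon map has exponentially decaying correlations [2]. Its dimension is $1+\lambda_1/|\lambda_2|>1$, where $\lambda_1>0>\lambda_2$ are the Lyapunov exponents [20]. After rescaling the attractor into $\mathbb X$, Lemma 1 and part (c) give the rate $n^{-3/4}$.

## 4 Optimality of the rates

In this section, we show that the rates in (a) and (c) cannot be improved. Let $\psi=\phi$ be any basis of the polynomials of degree at most $M\ge1$ in each variable. Consider pairs $(T,\rho)$ with $\rho$ invariant and ergodic, $\|G^{-1}\|\le R$, and $v_k\le R/k$ for all $k$. We define two classes of such pairs.

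- For an integer $s\ge1$, the class $\mathcal C_s$ requires $\|T\|_{C^s(\mathbb X)}\le R$.
- The class $\mathcal C_{\rm hol}$ requires that $T$ be holomorphic and bounded by $R$ on $\Omega$, and that $\rho$ be $R^{-1}$-thick.

Write $\mathcal R_n(\mathcal C)=\inf_{\hat K}\sup_{\mathcal C}\mathbb E\|\hat K-K_m\|_F^2$, where the infimum is over all estimators.

**Theorem 3 (Minimax rates).** *For every sufficiently large fixed $R$, the following hold as $n\to\infty$.*

*(i) For $n$ independent pairs, $\mathcal R_n(\mathcal C_s)\asymp(n\log n)^{-1}$.*

*(ii) For $n$ independent pairs, $\mathcal R_n(\mathcal C_{\rm hol})\asymp n^{-1-1/d}$.*

*(iii) For one trajectory $x,Tx,\dots,T^nx$ with $x\sim\rho$, $\mathcal R_n(\mathcal C_{\rm hol})\ge c/n$.*

The proof hides the fine digits of the data by a very small random change of coordinates. This requires an interpolation estimate.

Let $A(z)=(2z_1^2-1,\dots,2z_d^2-1)$, and let $\mu_0$ be the product Chebyshev measure. In cases (i) and (ii), put $n_0=n$ and let $Z$ list the $2n$ points $z^{(i)},Az^{(i)}$. In case (iii), put $n_0=1$ and $Z=(A^jz^{(1)})_{0\le j\le n}$. Set
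$$r=\log n,\qquad r=n^{1/d},\qquad r=n$$
in the three cases, respectively. Fix an open ball $\mathcal B\subset\mathbb C^d$ containing $\overline\Omega\cup A(\overline\Omega)$.

**Lemma 2.** *There are a constant $C_0$ and $N\le e^{C_0r}$ deterministic real functions $b_1,\dots,b_N$ on $\mathbb X$, vanishing where $z_1=\pm1$, with the following properties. In case (i), $\|b_a\|_{C^s}\le e^{C_0r}$. In cases (ii) and (iii), the $b_a$ are polynomials bounded by $e^{C_0r}$ on $\mathcal B$. If the $z^{(i)}$ are independent with law $\mu_0$, then with probability $1-o(1)$ the matrix $W=(b_a(z))_{z\in Z,\,a\le N}$ satisfies $WW^\top\succeq e^{-C_0r}I$.*

*Proof.* Write $z=\cos2\pi\zeta$ coordinatewise, with $\zeta$ uniform on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. Then $A$ corresponds to $\zeta\mapsto2\zeta$. With probability $1-O(1/n)$, the points of $Z$ are, in every coordinate, at distance at least $n^{-6}$ from each other and from $\pm1$. Indeed, each of these $O(n^2)$ distances has the form $2|\sin\pi\alpha\sin\pi\alpha'|$, with $\alpha$ and $\alpha'$ each uniform modulo one.

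We take $b_a=(1-z_1^2)\tilde b_a$. On the separation event, the first factor is at least $n^{-6}$ on $Z$. It suffices to find, for every $z\in Z$, a combination of the $\tilde b_a$ with coefficient norm at most $e^{Cr}$ that equals $1$ at $z$ and $0$ on the rest of $Z$. These Lagrange functions give a right inverse of $W$ of norm $e^{O(r)}$.

**Case (i).** Let $(\tilde b_a)$ be a smooth partition of unity in $z_1$, made of $O(n^6)$ translates of a rescaled bump with support shorter than $n^{-6}$. Sum the bumps that do not vanish at $z$.

**Case (ii).** Let $(\tilde b_a)$ be the orthonormal tensor Chebyshev polynomials of degree at most $Cn^{1/d}$ in each variable. Coefficient norms are then bounded by supremum norms. Put $D=\lceil n^{1/d}\rceil$. Degrees below are taken in each variable.

We first prove the following claim. Fix $w\in\mathbb T^d$, and take $n-1$ independent uniform points $\zeta_j\in\mathbb T^d$. With probability at least $1-4n^{-2}$, some real trigonometric polynomial $P$ of degree at most $2D$ has $|P|\le1$, has $|P(w)|\ge2^{-8dD}$, and vanishes at all but $2\log_2n$ of the points.

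Since $(2D+1)^d>n$, every configuration lies in the zero set of a real trigonometric polynomial $P_0$ of degree at most $D$ with $\max|P_0|=1$. Mahler's inequality [11] gives
$$\max|P_0|\le2^{2dD}\exp\int_{\mathbb T^d}\log|P_0| .$$
By Markov's inequality, $|P_0|\ge2^{-4dD}$ on at least half of the torus. Let $\mathcal A_w$ be the closed set of configurations admitting such a $P_0$ with $|P_0(w)|\ge2^{-4dD}$. Fubini's theorem and translation invariance show that $\mathbb P(\mathcal A_w)\ge1/2$ for every $w$.

Talagrand's inequality for product measures [18, Theorem 3.1.1] states that
$$\mathbb P\Big(\min_{\zeta',\zeta''\in\mathcal A_w}\#\{j:\zeta_j\notin\{\zeta_j',\zeta_j''\}\}\ge u\Big)\le2^{-u}\,\mathbb P(\mathcal A_w)^{-2}.$$
Take $u=2\log_2n$, and multiply the polynomials belonging to the minimizing $\zeta'$ and $\zeta''$. This proves the claim.

The preimage $\tilde Z$ of $Z$ in $\mathbb T^d$ consists of the points $\sigma\zeta^{(j)}$ and $2\sigma\zeta^{(j)}$, where $\sigma\in\{\pm1\}^d$ acts coordinatewise. On the separation event, these points are $cn^{-6}$ apart. Let $w\in\{\zeta^{(i)},2\zeta^{(i)}\}$ be a lift of $z$. Condition on $\zeta^{(i)}$ and apply the claim to each of the $2^{d+1}$ families $(\sigma\zeta^{(j)})_{j\ne i}$ and $(2\sigma\zeta^{(j)})_{j\ne i}$. The total failure probability, over all families and all $z$, is $O(1/n)$.

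The product of the resulting polynomials vanishes at all but $O(\log n)$ points of $\tilde Z$. For each remaining $w'\ne w$, multiply it by
$$\zeta\longmapsto d^{-1}\sum_{a\le d}\sin^2\pi(\zeta-w')_a ,$$
which is at least $cn^{-12}$ at $w$. We obtain a polynomial $P$ of degree $O(D)$ that vanishes on $\tilde Z\setminus\{w\}$, with $|P|\le1$ and $|P(w)|\ge e^{-CD-C\log^2n}$. The function $\sum_\sigma P(\sigma\zeta)/P(w)$ is even in each variable. It is therefore an algebraic polynomial in $\cos2\pi\zeta$, and it is the required Lagrange function.

**Case (iii).** Use the orthonormal Chebyshev polynomials in $z_1$ of degree at most $n$. Let $\alpha$ be the first coordinate of $\zeta^{(1)}$. The logarithm of the supremum norm of the Lagrange polynomial for $z$ is at most $\sum_{j=0}^nf_z(2^j\alpha)$, where
$$f_z(u)=\log\frac{2}{\max\{|z_1-\cos2\pi u|,\,n^{-6}\}}\ge0 .$$
Uniformly in $z$, this function has integral $O(1)$ and variation $O(\log n)$ on $[0,1]$.

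For integers $h\ne0$, we have $\mathbb E|\sum_{j=0}^ne^{2\pi\mathrm ih2^j\alpha}|^2=n+1$. By the Erdős–Turán inequality [10, Chapter 2], the points $2^j\alpha$ therefore have expected discrepancy $O(n^{-1/2}\log n)$. Koksma's inequality bounds the quadrature error by the variation times the discrepancy. Hence, with probability $1-o(1)$, all the sums are $O(n)$. ∎

*Proof of Theorem 3.* The upper bounds follow from Theorem 2. We prove the lower bound $c/(n_0r)$ in all three cases.

**Step 1: Construct the measures.** Write $z_1=\cos\pi\theta$ with $\theta\in[0,1]$, and put
$$\epsilon_j(z)=\operatorname{sign}(A^jz)_1=\operatorname{sign}\cos(2^j\pi\theta),\qquad j\ge0 .$$
The first $J$ signs locate $\theta$ in a dyadic interval of length $2^{-J}$. For $|t|\le1/2$, let $\mu_t$ make the signs independent with mean $t$, and let the other coordinates remain independent Chebyshev variables. This agrees with $\mu_0$ at $t=0$.

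Coding every coordinate by its signs identifies $(A,\mu_t)$ with a Bernoulli shift, so $\mu_t$ is invariant and ergodic. A Lipschitz function is within $O(2^{-j})$ of a function of the first $j$ symbols, and these are independent of $A^jz$. Lipschitz observables therefore have correlations $O(2^{-j})$, uniformly in $t$.

**Step 2: Separate the matrices.** For Lipschitz $f$, let $f_J$ be its conditional expectation under $\mu_0$ given the first $J$ signs. Then $|f_{J+1}-f_J|\le C2^{-J}$, and
$$\int f\,d\mu_t=\int f\,d\mu_0+\sum_{J\ge0}\int(f_{J+1}-f_J)\prod_{j\le J}(1+t\epsilon_j)\,d\mu_0 .$$
The series converges uniformly for complex $|t|\le1/2$. So the integral is analytic in $t$, with derivative $\sum_j\int f\epsilon_j\,d\mu_0$ at zero.

Changing the basis affects only constants, so take the dictionary to be the orthonormal Chebyshev basis. Let $K(t)$ be the Galerkin matrix of $(A,\mu_t)$, and put $g_0=(\psi\circ A-K(0)\psi)\psi^*$. The Gram matrix is $I+O(t)$, and hence
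$$K(t)-K(0)=t\sum_j\int g_0\epsilon_j\,d\mu_0+O(t^2).$$
The entry of $g_0$ in the row of $\sqrt2\cos M\pi\theta$ and the column of the constant function is $\sqrt2\cos2M\pi\theta$. The cosine coefficients of $\epsilon_j$ are nonzero exactly at the odd multiples of $2^j$. Exactly one $j$ therefore contributes to this entry. Thus, for small $t$,
$$\|K(t)-K(0)\|_F\ge c|t|.\tag{4}$$

**Step 3: Randomize the coordinates.** Let $\omega\in\mathbb R^N$ be a standard Gaussian vector, and define
$$H(z)=z+e^{-C_1r}\sum_{a\le N}\omega_ab_a(z)\,(1,0,\dots,0).$$
The event $\mathcal W=\{|\omega|^2\le nN\}$ has probability at least $1-1/n$. Choose $C_1$ so that, on $\mathcal W$, the map $H$ is within $n^{-2}$ of the identity. Distance is measured in $C^s(\mathbb X)$ in case (i), and uniformly on $\mathcal B$ otherwise. For large $n$, $H$ is then a diffeomorphism of $\mathbb X$. Put
$$T=H\circ A\circ H^{-1},\qquad\rho=H_*\mu_t .$$
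The Galerkin matrix of this pair is $K(t)+O(n^{-2})$.

We check that $(T,\rho)$ lies in the relevant class for small $t$ and large fixed $R$. The regularity bound follows from the inverse function theorem. Steps 1 and 2 give ergodicity, $v_k\le R/k$ and $\|G^{-1}\|\le R$. It remains to check thickness in the holomorphic cases.

Each coordinate marginal $\mu$ of $\mu_t$ gives intervals of length $u$ mass at most $Cu^c$, uniformly in $t$. Its logarithmic potential is therefore uniformly bounded on bounded sets. Fix an open ellipse $E\supset[-1,1]$ with $\overline E^{\,d}\subset\Omega$, and let $\chi\le0$ be subharmonic on $E$. In its Riesz decomposition near $[-1,1]$ [17, Section 3.7], both the Riesz mass and the harmonic part are bounded by $C\int_E|\chi|$. Hence $\int|\chi|\,d\mu\le C\int_E|\chi|$.

Now take $\chi=\log|F|$, with $F\not\equiv0$ holomorphic and $|F|\le1$ on $\Omega$. Apply the last inequality in each variable, change variables, and use (2):
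$$\int|\chi|\,d\rho=\int|\chi\circ H|\,d\mu_t\le C\int_{E^d}|\chi\circ H|\le C'\big|\max_{\mathbb X}\chi\big| .$$
If $\rho\{|F|\le\eta\}\ge1/2$, this gives $\max_{\mathbb X}|F|\le\eta^{1/(2C')}$, as required.

**Step 4: Compare the data.** The data are the points $H(z)$, $z\in Z$, where the $n_0$ initial points are independent with law $\mu_t$. For now we leave $\omega$ unconditioned. Given $Z$, the last $d-1$ coordinates are observed unchanged. The first coordinates form a Gaussian vector with mean $(z_1)_{z\in Z}$ and covariance $\Sigma=e^{-2C_1r}WW^\top$.

Let $J=\lceil C_2r\rceil$ and $t=\frac12(n_0J)^{-1/2}$. Let $Y$ record the first $J$ signs and the last $d-1$ coordinates of every initial point. The Kullback–Leibler divergence of the law of $Y$ under $\mu_t$ from its law under $\mu_0$ is at most $n_0Jt^2=1/4$. By Pinsker's inequality, the two samples can be coupled so that their values of $Y$ agree with probability at least $1/2$.

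When they agree, corresponding points of the two lists differ by at most $Ce^r2^{-J}$. The factor $e^r$ covers the $n$ iterations in case (iii). The two means and the two covariances then differ by at most $e^{Cr}2^{-J}$ in Euclidean and Frobenius norm, with $C$ independent of $C_2$.

By Lemma 2, the covariance of the $\mu_0$ sample satisfies $\Sigma\succeq e^{-(2C_1+C_0)r}I$ with probability $1-o(1)$. Choose $C_2$ large. On these two events, the differences of the means and covariances, standardized by $\Sigma$, are uniformly $o(1)$. The formula for the divergence between Gaussian laws shows that the conditional laws of the data are then $o(1)$ apart in total variation. The two laws of the data are thus at distance at most $1/2+o(1)$. Conditioning $\omega$ on $\mathcal W$ changes this by $o(1)$.

**Step 5: Conclude.** Given an estimator, test between the parameters $0$ and $t$ by choosing the nearer of $K(0)$ and $K(t)$. By Step 4, for large $n$ one of the two error probabilities is at least $1/5$. By (4) and $n^{-2}=o(t)$, a wrong decision forces $\|\hat K-K_m\|_F\ge c't$. The risk averaged over $\omega\in\mathcal W$ is therefore at least a constant times $t^2\asymp1/(n_0r)$, and so is the worst-case risk. ∎

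## 5 Discussion

The Monte Carlo rate is exact for ordinary EDMD when $V>0$, but it can be beaten for every ergodic deterministic system. Independent pairs reveal the map, and each initial point then supplies a stretch of orbit. Theorems 2 and 3 determine the useful length of that stretch in the worst case: it is of order $\log n$ under finite smoothness and $n^{1/d}$ for analytic maps. A single trajectory has only one initial point, which is why it gains at most a constant factor over the same class.

The lower bounds depend on $\rho$ being an unknown invariant measure. They do not apply when $\rho$ is prescribed or is known to be determined by the map. We have also assumed exact data and fixed dictionaries, and we have not tracked how the constants depend on the dictionary size. For chaotic maps observed to precision $\varepsilon$, we expect the useful length to be limited to order $\log(1/\varepsilon)$. The optimal exponent in Theorem 2(b), where the invariant measure is arbitrary, remains open.
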